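# A short proof of posterior convergence for multiscale diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference of the parameters of a diffusion in a smooth two-scale potential with periodic fast part, given finitely many noisy observations. Abdulle, Garegnani and Pavliotis state that the multiscale and homogenized posteriors merge in Hellinger distance if the transition densities are asymptotically equicontinuous. For a bounded and almost everywhere continuous noise density, we prove this convergence in a few lines, without equicontinuity and uniformly on bounded sets of data. We also show by detailed balance that equicontinuity forces the fast potential to be constant. This gives the original statement for every noise density, uniformly in the data. An example shows that without equicontinuity the convergence need not be uniform over all data.

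**AMS subject classifications.** 62F15, 60J60, 62M05, 74Q10.

**Keywords.** Bayesian inference, homogenization, Hellinger distance, detailed balance.

## 1 Introduction

A homogenized equation is much cheaper to simulate than the multiscale equation it approximates, so it is natural to ask whether the two lead to the same posterior. For elliptic equations this question is treated in [1]. For diffusions in a two-scale potential, whose parameter estimation is studied in [14], it is the subject of [2, Theorem 1]. That theorem assumes asymptotic equicontinuity of the transition densities, and asserts that the Hellinger distance between the two posteriors vanishes in the homogenization limit, independently of the data.

The argument of [2] obtains pointwise convergence of the transition densities from a converse of Scheffé's theorem [5, 16], and transfers it to their product by a telescopic sum. It then splits the Hellinger distance, as in [1, 15], and estimates the errors in the likelihood and in the normalization separately. The dominating functions needed in these steps are left open, as is the validity of the assumption.

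In this work we write the likelihood as the expected value of the noise density, to which convergence in law applies directly. The Hellinger affinity is then a quotient of integrals, and its limit follows by bounded convergence. For bounded and almost everywhere continuous noise densities, which include the Gaussian ones, this is the whole proof. It needs no equicontinuity, no convergence of transition densities, no telescoping and no splitting.

Both steps have precedents. Dominated convergence is used to compare posteriors in [7, Theorem 3.2], [12, Lemma 3.7] and [10, Theorem 4.2], and weak limits of a hidden variable are passed through Bayes' formula in [8, 11].

The statement in [2] places no condition on the noise density, and its independence of the data may be read either pointwise or uniformly. We cover all these cases by a second short argument: for a periodic fast potential, equicontinuity holds only if that potential is constant. Removing the assumption is therefore what makes the result applicable to oscillating potentials.

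Section 2 fixes the setting, and Section 3 contains the complete proof. Section 4, which is not needed for the proof, examines how the convergence depends on the data.

## 2 Problem statement

Let $\varepsilon>0$ and $\vartheta=(\alpha,\sigma)\in\Theta\subset(0,\infty)^2$. The multiscale and homogenized models are the equations in $\mathbb R^d$

$$\mathrm dx^\varepsilon=-\alpha\nabla V_0(x^\varepsilon)\,\mathrm dt-\frac1\varepsilon\nabla V_1\Big(\frac{x^\varepsilon}{\varepsilon}\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW, \tag{1}$$

$$\mathrm dx^0=-\alpha K\nabla V_0(x^0)\,\mathrm dt+\sqrt{2\sigma K}\,\mathrm dW. \tag{2}$$

They share an initial condition $x_0$ independent of the Brownian motion $W$, and $K=K(\sigma)$ is the symmetric positive definite homogenized matrix. The conditions on the potentials are left implicit in [2], which appeals to homogenization theory. We adopt the usual setting of that theory (cf. [14]): $V_0,V_1\colon\mathbb R^d\to\mathbb R$ are smooth, $V_1$ is periodic in each coordinate, and the solutions do not explode.

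Given times $0=t_0<t_1<\dots<t_N=T$, let

$$\mathcal G^\varepsilon(\vartheta)=\big(x^\varepsilon(t_1),\dots,x^\varepsilon(t_N)\big)\in\mathbb R^{Nd},\qquad\varepsilon\ge0.$$

We use two classical facts about these equations.

**(H) Homogenization** ([3, Chapter 3], [14, Section 1]). For every $\vartheta$ and every initial condition, $\mathcal G^\varepsilon(\vartheta)\to\mathcal G^0(\vartheta)$ in law as $\varepsilon\to0$. This is also the starting point of [2].

**(R) Reversibility** ([9, Chapters 7 and 8]). For $\varepsilon\ge0$ and $t>0$, the transition density $p_t^\varepsilon(z\mid x)$ is continuous, strictly positive, and satisfies

$$m^\varepsilon(x)\,p^\varepsilon_t(z\mid x)=m^\varepsilon(z)\,p_t^\varepsilon(x\mid z), \tag{3}$$

where $m^0=e^{-\alpha V_0/\sigma}$ and $m^\varepsilon=m^0e^{-V_1(\cdot/\varepsilon)/\sigma}$. Here and below we omit $\vartheta$ from the transition densities. Identity (3) is the symmetry of the heat kernels of the generators $\sigma(m^\varepsilon)^{-1}\nabla\cdot(m^\varepsilon\nabla)$ and $\sigma(m^0)^{-1}\nabla\cdot(m^0K\nabla)$.

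The observations are $\mathbf y=\mathcal G^\varepsilon(\vartheta)+\eta$, where the noise $\eta$ has density $p_\eta$ and is independent of $(\vartheta,x_0,W)$. For $\varepsilon\geq0$ the likelihood is thus

$$p^\varepsilon(\mathbf y\mid\vartheta)=\mathbb E\,p_\eta\big(\mathbf y-\mathcal G^\varepsilon(\vartheta)\big). \tag{4}$$

Expanding the law of $\mathcal G^\varepsilon(\vartheta)$ by the Markov property gives formulas (10)–(12) of [2]. For any prior probability measure $\mu_{\mathrm{pr}}$ on $\Theta$, the posterior is

$$\mu^\varepsilon(\mathrm d\vartheta\mid\mathbf y)=\frac{p^\varepsilon(\mathbf y\mid\vartheta)}{Z^\varepsilon(\mathbf y)}\,\mu_{\mathrm{pr}}(\mathrm d\vartheta),\qquad Z^\varepsilon(\mathbf y)=\int_\Theta p^\varepsilon(\mathbf y\mid\vartheta)\,\mu_{\mathrm{pr}}(\mathrm d\vartheta). \tag{5}$$

Since $\mathcal G^\varepsilon(\vartheta)$ has a positive density, $Z^\varepsilon(\mathbf y)>0$. The posterior is therefore defined whenever $Z^\varepsilon(\mathbf y)<\infty$. This holds for almost every $\mathbf y$, because $Z^\varepsilon$ is a probability density, and for every $\mathbf y$ if $p_\eta$ is bounded.

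## 3 Convergence analysis

We first recall the distance and the assumption used in [2].

**Definition 1.** If the probability measures $\mu,\nu$ have densities $f,g$ with respect to a measure $\lambda$, their Hellinger distance is given by

$$d_{\mathrm{Hell}}(\mu,\nu)^2=\frac12\int\big(\sqrt f-\sqrt g\big)^2\,\mathrm d\lambda=1-\int\sqrt{fg}\,\mathrm d\lambda .$$

The value does not depend on $\lambda$. We write $D^\varepsilon(\mathbf y)=d_{\mathrm{Hell}}\big(\mu^\varepsilon(\cdot\mid\mathbf y),\mu^0(\cdot\mid\mathbf y)\big)$.

Asymptotic equicontinuity is not defined in [2]. We take it in its pointwise form, so that every uniform version is covered as well.

**Assumption 1.** For all $\vartheta\in\Theta$, all $x,z\in\mathbb R^d$ and each step $t=t_k-t_{k-1}$,

$$\lim_{r\to0}\limsup_{\varepsilon\to0}\omega^\varepsilon(r)=0,\qquad\text{where}\quad\omega^\varepsilon(r)=\sup_{|z'-z|\le r}\big|p_t^\varepsilon(z'\mid x)-p_t^\varepsilon(z\mid x)\big|.$$

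The following lemma answers the question, raised in [2], of whether this assumption can be verified. Its first step is the elementary part of the converse of Scheffé's theorem [5, 16], which we prove for completeness.

**Lemma 1.** *Under Assumption 1, the periodic potential $V_1$ is constant.*

*Proof.* Fix $\vartheta$ and $t=t_1$. By (H), the average of $p^\varepsilon_t(\cdot\mid x)-p^0_t(\cdot\mid x)$ over the ball of centre $z$ and radius $r$ tends to zero. The value at $z$ differs from this average by at most $\omega^\varepsilon(r)+\omega^0(r)$. Letting $\varepsilon\to0$ and then $r\to0$ gives

$$p_t^\varepsilon(z\mid x)\to p_t^0(z\mid x)\qquad\text{for all }x,z. \tag{6}$$

Hence, by (3), for every $z$,

$$e^{(V_1(0)-V_1(z/\varepsilon))/\sigma}=\frac{p_t^\varepsilon(z\mid0)}{p_t^\varepsilon(0\mid z)}\cdot\frac{p_t^0(0\mid z)}{p_t^0(z\mid0)}\to1 .$$

Bounded convergence yields $\int_{[0,1]^d}|V_1(z/\varepsilon)-V_1(0)|\,\mathrm dz\to0$. By periodicity, this integral also tends to the mean of $|V_1-V_1(0)|$ over a period cell. Thus $V_1\equiv V_1(0)$. □

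We can now state the main result. Part (ii) is [2, Theorem 1] in its strongest reading. Part (i) applies to oscillating potentials and does not use Lemma 1. Its last step is a variant of the bounded convergence arguments of [7, 12].

**Theorem 1.** *In the setting of Section 2, the following hold for every prior.*

*(i) If $p_\eta$ is bounded and almost everywhere continuous, then $D^\varepsilon(\mathbf y)\to0$ as $\varepsilon\to0$ for every $\mathbf y\in\mathbb R^{Nd}$, uniformly on bounded sets. Assumption 1 is not required.*

*(ii) Under Assumption 1, for every density $p_\eta$, we have $D^\varepsilon(\mathbf y)\to0$ uniformly over all $\mathbf y$ for which $\mu^0(\cdot\mid\mathbf y)$ is defined. In fact, the two posteriors coincide.*

*Proof.* (i) By compactness, it suffices to show that $D^{\varepsilon_n}(\mathbf y_n)\to0$ whenever $\varepsilon_n\to0$ and $\mathbf y_n\to\mathbf y$. Fix $\vartheta$. By (H), both $\mathbf y_n-\mathcal G^{\varepsilon_n}(\vartheta)$ and $\mathbf y_n-\mathcal G^0(\vartheta)$ converge in law to $\mathbf y-\mathcal G^0(\vartheta)$. This limit has a density, so it is almost surely a continuity point of $p_\eta$. By (4) and the continuous mapping theorem [4, Theorem 2.7],

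$$f_n(\vartheta):=p^{\varepsilon_n}(\mathbf y_n\mid\vartheta)\to p^0(\mathbf y\mid\vartheta),\qquad g_n(\vartheta):=p^0(\mathbf y_n\mid\vartheta)\to p^0(\mathbf y\mid\vartheta).$$

Since $0\le f_n,g_n\le\sup p_\eta$, bounded convergence gives

$$1-D^{\varepsilon_n}(\mathbf y_n)^2=\frac{\int\sqrt{f_ng_n}\,\mathrm d\mu_{\mathrm{pr}}}{\big(\int f_n\,\mathrm d\mu_{\mathrm{pr}}\int g_n\,\mathrm d\mu_{\mathrm{pr}}\big)^{1/2}}\to\frac{Z^0(\mathbf y)}{Z^0(\mathbf y)}=1. \tag{7}$$

(ii) By Lemma 1, equation (1) does not depend on $\varepsilon$. By (H), the vectors $\mathcal G^\varepsilon(\vartheta)$ and $\mathcal G^0(\vartheta)$ then have the same law. The likelihoods (4) are therefore equal, and so are the posteriors. □

**Remark 1.** Apart from guaranteeing (H), periodicity is used only at the end of the proof of Lemma 1. For any potentials satisfying (H) and (R), part (i) holds unchanged.

In that generality, Assumption 1 also gives $D^\varepsilon(\mathbf y)\to0$ for every $\mathbf y$ and every bounded measurable $p_\eta$. Indeed, by (6) the products $\prod_k p^\varepsilon_{t_k-t_{k-1}}(x_k\mid x_{k-1})$ converge pointwise. They and their limit are probability densities with respect to $\mathrm{Law}(x_0)\otimes\mathrm d\mathbf x$, so they converge in $L^1$ by Scheffé's theorem. Hence the likelihoods converge, and (7) applies with $\mathbf y_n=\mathbf y$.

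**Remark 2.** The proof of Lemma 1 shows that (6), on which the argument of [2] relies, fails for every nonconstant periodic $V_1$. This is consistent with local limit theorems such as [6], where the convergent kernel is the density with respect to the reversible measure.

## 4 Dependence on the observations

In this section Assumption 1 is not imposed. We first show that no condition on the noise density is needed if the error is averaged over data drawn from the multiscale model. Averaging over the data appears in [7, Section 4]. That convolution with a density improves weak convergence to convergence in total variation is classical (see e.g. [13]).

**Proposition 1.** *In the setting of Section 2, for every prior and every density $p_\eta$,*

$$\int_{\mathbb R^{Nd}}D^\varepsilon(\mathbf y)^2\,Z^\varepsilon(\mathbf y)\,\mathrm d\mathbf y\to0\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Write $p^\varepsilon=p^\varepsilon(\mathbf y\mid\vartheta)$ and $\Delta^\varepsilon(\vartheta)=\int|p^\varepsilon-p^0|\,\mathrm d\mathbf y\le2$. If $p_\eta$ is bounded and continuous, then $\Delta^\varepsilon(\vartheta)\to0$ by (H) and Scheffé's theorem. Replacing $p_\eta$ by another density $q$ changes $\Delta^\varepsilon(\vartheta)$ by at most $2\|p_\eta-q\|_{L^1}$. By approximation, $\Delta^\varepsilon(\vartheta)\to0$ for every $p_\eta$.

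Since $(\sqrt a-\sqrt b)^2\le|a-b|$, for almost every $\mathbf y$ we have

$$2Z^\varepsilon(D^\varepsilon)^2\le\int\Big|p^\varepsilon-\frac{Z^\varepsilon}{Z^0}p^0\Big|\,\mathrm d\mu_{\mathrm{pr}}\le\int|p^\varepsilon-p^0|\,\mathrm d\mu_{\mathrm{pr}}+|Z^\varepsilon-Z^0|\le2\int|p^\varepsilon-p^0|\,\mathrm d\mu_{\mathrm{pr}}.$$

The integral in the statement is thus at most $\int\Delta^\varepsilon\,\mathrm d\mu_{\mathrm{pr}}$, which vanishes by bounded convergence. □

Next we show that the restriction to bounded sets in Theorem 1(i) cannot be removed.

**Proposition 2.** *Let $d=N=T=1$, $V_0(x)=x^2/2$, $V_1(x)=\cos x$ and $\eta\sim\mathcal N(0,1)$, and let $x_0$ be uniform on $[-1,1]$. There is a prior with a bounded, compactly supported density on $(0,\infty)^2$ such that $\lim_{y\to\infty}D^\varepsilon(y)=1$ for every $\varepsilon>0$.*

*Proof.* By variation of constants, $\mathcal G^\varepsilon(\vartheta)=G+B$, where $|B|\le b$ for a constant $b$ depending only on $\varepsilon\geq 0$, and $G$ is a centred Gaussian variable. Its variance $w(\vartheta)$ equals

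$$v(\vartheta)=\frac\sigma\alpha\big(1-e^{-2\alpha}\big)\quad\text{if }\varepsilon>0,\qquad v_0(\vartheta)=\frac\sigma\alpha\big(1-e^{-2\alpha K(\sigma)}\big)\quad\text{if }\varepsilon=0 .$$

For $\delta\in(0,1)$ and $\lambda>0$ we have

$$\big|(y-G-B)^2-(y-G)^2\big|\le\delta(y-G)^2+\frac{2b^2}{\delta},\qquad\mathbb E\,e^{-\lambda(y-G)^2/2}=\frac{e^{-\lambda y^2/(2+2\lambda w)}}{\sqrt{1+\lambda w}}.$$

We use these in (4) with $\lambda=1\pm\delta$, and let $y\to\infty$ and then $\delta\to0$. This gives

$$y^{-2}\log p^\varepsilon(y\mid\vartheta)\to-\frac1{2(1+w(\vartheta))}, \tag{8}$$

uniformly for $\vartheta$ in compact sets.

In one dimension, $K(\sigma)^{-1}=\langle e^{V_1/\sigma}\rangle\langle e^{-V_1/\sigma}\rangle$, where $\langle\cdot\rangle$ is the mean over a period [14, Section 1]. Thus $K$ is continuous, $0<K<1$, and $K(\sigma)\to1$ as $\sigma\to\infty$. Let $\vartheta_1=(1,1)$ and choose $c$ with $v_0(\vartheta_1)<c<v(\vartheta_1)$. At $\vartheta_2=(a,ca)$, both $v$ and $v_0$ tend to $c$ as $a\to\infty$. For large $a$ there are therefore disjoint closed discs $U_1,U_2\subset(0,\infty)^2$, centred at $\vartheta_1,\vartheta_2$, with

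$$\min_{U_1}v>\max_{U_2}v,\qquad\max_{U_1}v_0<\min_{U_2}v_0 .$$

Take the uniform prior on $U_1\cup U_2$ and fix $\varepsilon>0$. By (8), $\mu^\varepsilon(U_2\mid y)\to0$ and $\mu^0(U_1\mid y)\to0$ as $y\to\infty$. The Cauchy–Schwarz inequality on each disc then gives

$$1-D^\varepsilon(y)^2\le\mu^0(U_1\mid y)^{1/2}+\mu^\varepsilon(U_2\mid y)^{1/2}\to0.\qquad\square$$
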